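# The Price of Common Parameters: Minimax Conditional Average Treatment Effect Estimation with Implicit Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

When two potential outcomes follow linear models that share most of their coefficients, the *Conditional Average Treatment Effect* (CATE) is sparse even if neither model is. Kato and Imaizumi (2023) call this *implicit sparsity*. The common parameters cancel in the estimand, and this study asks whether they also cancel in the estimation error. For randomized experiments with Gaussian covariates, we answer the question for every set of possible control coefficients. With $n$ observations, $p$ covariates, and a bounded $s$-sparse CATE, the minimax risk is $s\log(ep/s)/n$ times an effective noise variance, until this product reaches order one. The effective variance is the noise variance plus the squared minimax error of the control model, up to constants and an arbitrarily small proportional change in that model's sample size. When the control model has $k\le(1-\eta)n$ nonzero coefficients of unrestricted size, we obtain the exact order
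$$\min\left\{1,\ \binom pk^{2/(n-k)}\frac{s\log(ep/s)}{n}\right\}.$$
Thus, for $p=n^a$ with $a>1$, fixed $s$, and $k=\rho n$ with $\rho>0$, the CATE is consistently estimable if and only if $\rho<1/(2a-1)$, although neither outcome model can be estimated with bounded error.

## 1 Introduction

In many studies of a binary treatment, a large number of covariates affect the outcome, while only a few modify the effect of the treatment. Kato and Imaizumi (2023) express this by dividing the coefficients of two linear outcome models into individual and common parameters. Only the former appear in the CATE. They propose the CATE Lasso, with the aim of estimating the CATE when $p>n$ and neither outcome model is estimable.

This study asks what the common parameters cost. A simple upper bound comes from subtracting a fitted control model and treating its error as additional noise. It is not clear that this is optimal. The fitting error is a linear function of observed covariates and is the same in both groups, so a better method might cancel it without learning it.

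We first show that no method can do so, whatever the set of possible control coefficients. This does not follow from a lower bound for the control model, because a nuisance parameter can be impossible to estimate and still be harmless. We prove that, under a suitable prior, the unlearned part of the control model has Fisher information no larger in order than Gaussian noise of the same size.

We then ask how many common parameters of unrestricted size can be tolerated. For polynomially many covariates, the answer is an explicit constant fraction of $n$. This is a factor of order $\log n$ beyond the sparsity needed to estimate either outcome model. In this range, setting aside a fixed fraction of the sample changes the exponent of the rate. We therefore attain the exact rate with a new estimator that does not split the sample.

**Organization.** Sections 2 and 3 give the setting and notation. Section 4 introduces two measures of the size of the baseline set. Section 5 defines the estimators, and Section 6 states the results. Section 7 discusses related work. The main proofs are in the appendices.

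## 2 Problem Setting

### 2.1 Potential Outcomes and CATE

For $d\in\{1,0\}$, the potential outcome is $Y^d=X^\top\beta^d+\varepsilon^d$, where $X\in\mathbb R^p$. We call $\theta:=\beta^0$ the *baseline* and set $\beta:=\beta^1-\beta^0$. The CATE at $x$ is $x^\top\beta$.

### 2.2 Observations

We observe $n$ independent copies of $(Y,D,X)$, where $D\in\{1,0\}$ and $Y=Y^D$. The following assumptions hold throughout.

**Assumption 2.1 (Design and noise).** $X\sim\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Each $\varepsilon^d$ is $\mathcal N(0,1)$, and $(\varepsilon^1,\varepsilon^0)$ is independent of $(X,D)$.

**Assumption 2.2 (Overlap).** The propensity score $\pi(x):=\mathbb P(D=1\mid X=x)$ lies in $[\varphi,1-\varphi]$ for some $\varphi>0$.

The study is *randomized* if $\pi$ is constant. Stacking the observations, with $\mathbf D:=\operatorname{diag}(D_1,\dots,D_n)$, gives
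$$\mathbf Y=\mathbf X\theta+\mathbf D\mathbf X\beta+\boldsymbol\varepsilon,$$
where $\boldsymbol\varepsilon\sim\mathcal N(0,I_n)$ is independent of $(\mathbf X,\mathbf D)$.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\mathbb B(x,r)$ for a closed ball. The density of $\mathcal N(0,v)$ is $\phi_v$, and $\chi_m$ is the norm of a standard Gaussian vector in $\mathbb R^m$. For $1\le s\le p$, let
$$L:=s\log(ep/s).$$
We fix $B\ge1$ and $\eta\in(0,1)$. Unless stated otherwise, positive constants $c,C$ and those in $\asymp$ depend only on $(\kappa,\varphi,B,\eta)$.

## 4 Implicit Sparsity with a General Baseline

### 4.1 Parameter Space

We assume that $\beta\in\mathcal B_s:=\{b:\|b\|_0\le s,\ \|b\|\le B\}$. The baseline contains all common parameters. It ranges over an arbitrary nonempty Borel set $\Theta\subset\mathbb R^p$, which may be unbounded and nonconvex. For given $(\Sigma,\pi)$, define
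$$\mathcal R(\Theta):=\inf_{\widehat\beta}\ \sup_{\theta\in\Theta,\ \beta\in\mathcal B_s}\mathbb E\|\widehat\beta-\beta\|^2 .$$
This loss is within a factor $\kappa$ of the integrated squared error of the CATE.

We compare $\mathcal R(\Theta)$ with the difficulty of learning the baseline. Let $\operatorname{err}_m(\Theta)$ be the infimum of those $r\ge1$ for which some estimator, based on $m$ independent copies of $(X,Y^0)$, satisfies
$$\sup_{\theta\in\Theta}\mathbb P(\|\widehat\theta-\theta\|>r)\le1/4.$$
The restriction $r\geq1$ accounts for the noise level.

### 4.2 Spread Radius

Our proofs use the largest scale at which $\Theta$ looks at least $\ell$-dimensional.

**Definition 4.1 (Spread radius).** Let $\ell>0$ and $R\ge1$. A probability measure $\nu$ on $\Theta$ is *$(\ell,R)$-spread* if it is concentrated on a ball of radius $R$ and
$$\nu(\mathbb B(x,r))\le(r/R)^\ell\qquad\text{for all }x\text{ and all }1\le r\le R/2 .$$
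Let $\tau_\ell=\tau_\ell(\Theta)$ be the supremum of those $R$ for which such a measure exists.

The displayed condition is empty for $R<2$, so $\tau_\ell\ge2$. Also, $\tau_\ell$ is nonincreasing in $\ell$.

Fix a maximal subset $\Theta^\circ\subset\Theta$ whose points are at distance at least one from each other. For a finite nonempty $A\subset\Theta^\circ$, consider the smallest ball containing $A$. Let $x_A$ be its center, and let $r(A)$ be the maximum of its radius and one.

**Lemma 4.2 (Weighted cover).** If $\tau_\ell<\infty$, there are weights $w_A\in[0,1]$, vanishing unless $r(A)\le\tau_\ell$, such that
$$\sum_{A\ni z}w_A\ge1\quad(z\in\Theta^\circ),\qquad \sum_{A\subset\mathbb B(x,R)}w_A\,r(A)^\ell\le R^\ell\quad(x\in\mathbb R^p,\ R\ge1).$$

The proof is in Appendix B.

## 5 Estimators for the CATE

Neither of the following estimators uses $\Sigma$. Their purpose is to determine the minimax risk, and they are not computationally efficient.

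### 5.1 A Two-Step Estimator for an Arbitrary Baseline Set

Let $\widetilde\pi$ be a fixed working propensity score with values in $[\varphi,1-\varphi]$. Take the weights of Lemma 4.2 with $\ell=(1-\eta)n$. If $\tau_\ell=\infty$, set $\widehat\beta=0$. Let $(\mathbf X_1,\mathbf Y_1)$ contain the first $n_1:=\lceil(1-\eta/2)n\rceil$ observations, from both groups.

**(I) Baseline.** With $K_1:=2+2\sqrt\kappa(B+2)$, *accept* a set $A$ if
$$\|\mathbf Y_1-\mathbf X_1x_A\|\le K_1r(A)\sqrt n.$$
A point $z\in\Theta^\circ$ *qualifies* if the accepted sets containing it have total weight at least $1/2$. Let $\widehat\theta$ be the first qualifying point in a fixed enumeration, or zero if there is none.

**(II) CATE.** On the remaining observations, define
$$U_i:=\frac{(D_i-\widetilde\pi(X_i))(Y_i-X_i^\top\widehat\theta)}{\widetilde\pi(X_i)(1-\widetilde\pi(X_i))},\qquad \widehat\beta\in\operatorname*{arg\,min}_{b\in\mathcal B_s}\sum_{i>n_1}(U_i-X_i^\top b)^2 .$$

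### 5.2 A Heat-Kernel Estimator without Sample Splitting

Now consider $\Theta_k:=\{\theta:\|\theta\|_0\le k\}$, with no bound on $\|\theta\|$. Put
$$N:=\binom pk,\qquad \Lambda:=N^{2/(n-k)},\qquad T:=(Ne^{5n})^{2/(n-k-3)} .$$
Assume $n-k\ge4$; otherwise use the zero estimator.

**(I) Criterion.** For $u\ne0$ and $|S|=k$, let $\Pi_{S,u}$ project onto the orthogonal complement of the span of $\mathbf Xu$ and the columns $\mathbf X_S$. Define
$$\Psi_u(y):=\int_1^Te^{nt/T}\sum_{|S|=k}t^{-\operatorname{rank}(\Pi_{S,u})/2}\exp\left(-\frac{\|\Pi_{S,u}y\|^2}{2t}\right)dt .$$

**(II) Comparisons.** Let $\mathcal G:=\mathcal B_s\cap n^{-1/2}\mathbb Z^p$. For distinct $b,b'\in\mathcal G$, say that $b'$ *beats* $b$ if
$$\Psi_{b-b'}(\mathbf Y-\mathbf{DX}b')\ge\Psi_{b-b'}(\mathbf Y-\mathbf{DX}b).$$

**(III) Selection.** Let $\varrho(b)$ be the largest distance from $b$ to a point that beats it, or zero if there is none. The estimator $\widehat\beta_{\rm HK}$ minimizes $\varrho$ over $\mathcal G$.

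The criterion integrates residual likelihoods over a working noise variance $t$. A wrong CATE adds an essentially random direction to the residual. The increasing weight $e^{nt/T}$ makes the criterion decrease in expectation under such perturbations, even when a very large number of baseline supports fit the data.

## 6 Theoretical Results

We begin with an arbitrary baseline set. The proof is in Appendices A and B.

**Theorem 6.1 (Arbitrary baseline).**

(a) For every propensity score $\pi$, the two-step estimator satisfies
$$\sup_{\theta\in\Theta,\ \beta\in\mathcal B_s}\mathbb E\|\widehat\beta-\beta\|^2\le C\min\left\{1,\ \tau_{(1-\eta)n}^2\left(\frac Ln+\mathbb E(\widetilde\pi(X)-\pi(X))^2\right)\right\}.$$

(b) In a randomized study,
$$\mathcal R(\Theta)\ge c\min\left\{1,\ \tau_{(1+\eta)n}^2\frac Ln\right\}.$$

Part (b) allows the estimator to know $\Sigma$ and $\pi$. It therefore also applies to any observational model that contains a randomized study. The theorem gives the following answer to our first question.

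**Corollary 6.2 (Product formula).** In a randomized study with $n\ge C$, every $\Theta$ satisfies
$$c\min\left\{1,\ \operatorname{err}^2_{\lceil(1+\eta)n\rceil}(\Theta)\frac Ln\right\}\le\mathcal R(\Theta)\le C\min\left\{1,\ \operatorname{err}^2_{\lfloor(1-\eta)n\rfloor}(\Theta)\frac Ln\right\}.$$

*Proof.* For $m\ge C$, Remark A.4 and Lemma B.1 with $\beta=0$ give $c\tau_{(1+\eta)m}\le\operatorname{err}_m\le C\tau_{(1-\eta)m}$. Apply these bounds and Theorem 6.1 with $\eta/3$ in place of $\eta$ and with $\widetilde\pi=\pi$. The claim follows from the monotonicity of $\tau_\ell$, because $(1-\eta/3)(1+\eta)\ge1+\eta/3$ and $(1+\eta/3)(1-\eta)\le1-\eta/3$. ∎

**Remark (Dense common parameters).** Let $\Theta=\mathbb B(0,R_0)$, with $R_0\ge1$ and $p\ge2n$. For $\ell\le p$, the uniform measure is $(\ell,R_0)$-spread, and no measure is spread at a radius $R\geq 2R_0$. Hence, in a randomized study,
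$$\mathcal R(\Theta)\asymp\min\{1,R_0^2L/n\}.$$
In particular, no estimator is uniformly consistent when $R_0^2\asymp p$, which is the scale of $p$ coefficients of order one.

Consequently, the guarantee stated for the CATE Lasso cannot hold uniformly in the common parameter. The proof of Lemma A.1 of Kato and Imaizumi (2023) replaces the projection of $\beta^0$ onto the row space of the control design by $\beta^0$ itself. This is not valid in general when $p$ exceeds the number of controls.

We next determine the exact order for $k$ baseline coefficients of unrestricted size. The proof is in Appendix C.

**Theorem 6.3 (Exact rate).** In a randomized study with $1\le k\le\min\{p,(1-\eta)n\}$,
$$\mathcal R(\Theta_k)\asymp\min\left\{1,\ \binom pk^{2/(n-k)}\frac{s\log(ep/s)}n\right\},$$
and $\widehat\beta_{\rm HK}$ attains this rate.

**Corollary 6.4 (Number of common parameters).** Consider a randomized study with $p\asymp n^a$, $s\asymp n^\omega$, and $k=\lfloor\rho n\rfloor$, where $a>1$, $0\le\omega<1$, and $0<\rho<1$ are fixed. With constants that may also depend on these scalings,
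$$\mathcal R(\Theta_k)\asymp\min\left\{1,\ n^{-(1-\omega)+2(a-1)\rho/(1-\rho)}\log n\right\}.$$
Thus $\mathcal R(\Theta_k)\to0$ if and only if
$$\rho<\rho^*:=\frac{1-\omega}{2a-1-\omega}.$$
For $\rho<\rho^*$, every estimator of $\beta^0$ or $\beta^1$ has worst-case error at least $cn^{(a-1)\rho/(1-\rho)}$ with probability tending to one.

*Proof.* Use $(p/k)^k\le N\le(ep/k)^k$ in Theorem 6.3. For the last claim, apply Remark A.4 to the prior in Appendix C.1. ∎

For example, with $p=n^2$ and fixed $s$, the threshold is $n/3$ common parameters.

Consistency below $\rho^*$ also holds for any known propensity score. Indeed, the part of $\Theta_k$ in a ball of radius $R\ge 2$ is covered by $N(3R)^k$ unit balls. Hence $\tau_\ell\le\max\{2,(3^kN)^{1/(\ell-k)}\}$ for $\ell>k$, and Theorem 6.1(a) applies with a sufficiently small $\eta$.

## 7 Related Work

### 7.1 Sparse Differences and Treatment Effects

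Gao and Wang (2022) test for a sparse difference between two regressions with an unrestricted common part. They obtain optimal detection rates for $p<n$ and show that this dimension condition is necessary. Cho, Kley and Li (2024) estimate such a difference for $p\gg n$ under a common design distribution, at the usual sparse rate when the coefficient norms are bounded. Theorem 6.1 determines the dependence on the norm and covers every other restriction on the baseline.

Step (II) of Section 5.1 is standard regression adjustment with inverse probability weights; see Wager et al. (2016), Kennedy (2023), and the Denoised IPW-Lasso (2025). Liu, Wang and Wang (2023), Celentano and Wainwright (2023), and Chen, Liu and Mukherjee (2024) estimate scalar effects with dense nuisance functions of bounded size. Kennedy et al. (2024) and Liu and Neykov (2026) study minimax CATE rates over smoothness classes. To our knowledge, the lower bound for arbitrary baseline sets, the rate in Theorem 6.3, and the threshold $\rho^*$ are new.

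### 7.2 Estimation of One Regression and Sources of the Techniques

Bounds for the baseline alone serve only as tools here. Verzelen (2012) shows that the risk for a single $k$-sparse regression grows exponentially in $k\log(p/k)/n$. The quantity $N^{2/(n-k)}$ appears in the sparse approximation bounds of Fletcher et al. (2006). Wu and Verdú (2012) and Jalal et al. (2021) relate recovery from Gaussian measurements to dimensions and covering numbers of the signal distribution.

Definition 4.1 is a version of Frostman's condition, and its duality with weighted covers follows Howroyd (1995). The Fourier step in Lemma A.3 follows the approach of Kaufman (1968) to projection theorems, and the integration-by-parts inequality is of the type in Lions and Villani (1995). Reeves and Pfister (2019) also study the predictive law of one new Gaussian measurement. Step (III) of Section 5.2 is the selection rule of Birgé (2006). The criterion $\Psi_u$ adapts the classical use of positive supersolutions to bound the heat semigroup.

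## 8 Conclusion

Common parameters cancel in the CATE, but the part of them that cannot be learned acts as noise for every estimator. This still leaves a wide range in which the CATE is consistently estimable while the errors of both outcome models diverge. Our results assume Gaussian covariates, Gaussian noise of known variance, and a bounded CATE. The exact rate with a completely unknown propensity score, and the threshold attainable in polynomial time, remain open.

## A Proof of Theorem 6.1(b)

Besides Bernstein's inequality, the appendices use four standard facts.

- **(F1)** $\mathbb P(\chi_m>2\sqrt m)\le e^{-m/2}$ and $\mathbb P(\chi_m\le x\sqrt m)\le(\sqrt e\,x)^m$.
- **(F2)** There are at least $\max\{2,e^{cL}\}$ unit $s$-sparse vectors with pairwise distances at least $c$ (Massart, 2007, Lemmas 4.7 and 4.10).
- **(F3)** Let $W$ have finite variance, density $f$, and Fisher information $J=\mathbb E\|\nabla\log f(W)\|^2<\infty$. For an independent standard Gaussian vector $G$, differential entropy satisfies $\mathsf h(W+\mu G)-\mathsf h(W)\le\mu^2J/2$. This follows from de Bruijn's identity and the monotonicity of $J$ under convolution (Dembo et al., 1991).
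- **(F4)** If $m\ge CL$, then with probability at least $1-2e^{-cm}$, every $2s$-sparse $v$ satisfies $m^{-1}\sum_{i\le m}(X_i^\top v)^2\ge\|v\|^2/(2\kappa)$. This follows from Vershynin (2018, Theorem 4.6.1) and a union bound over supports.

Both lower bounds in this study follow from the next statement.

**Proposition A.1.** There is $K=K(\kappa)\ge1$ with the following property. Let $0<\delta\le1/2$ and $R\ge1$. Suppose that a probability measure $\nu$ on $\Theta$ is concentrated on a ball of radius $R$ and satisfies
$$\nu(\mathbb B(x,r))\le\left(\frac r{KR}\right)^{n+12}\qquad\text{for all }x\text{ and all }1\le r\le\delta R. \tag{1}$$
Then $\mathcal R(\Theta)\ge c_\delta\min\{1,R^2L/n\}$ in a randomized study.

Subtracting a known linear function from $Y$, we may assume that the ball is centered at zero. Draw $\theta\sim\nu$ independently of $(\mathbf X,\mathbf D,\boldsymbol\varepsilon)$.

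**Separating one direction.** Fix $u$ with $u^\top\Sigma u=1$, and define
$$\mathbf a:=\mathbf Xu,\qquad \mathbf Z:=\mathbf X-\mathbf a(\Sigma u)^\top,\qquad t:=u^\top\Sigma\theta,\qquad \mathbf W:=\mathbf Z\theta+\boldsymbol\varepsilon .$$
Then $\mathbf X\theta+\boldsymbol\varepsilon=\mathbf W+t\mathbf a$. The vector $\mathbf a\sim\mathcal N(0,I_n)$ is independent of $\mathbf Z$, whose rows $Z_i$ have covariance $\Gamma:=\Sigma-\Sigma uu^\top\Sigma$.

Let $\xi:=e^{-n}/(20\sqrt n)$ and $\bar t:=\xi\lfloor t/\xi\rfloor$. Since $|t|\le\sqrt\kappa R$, the number $M$ of possible values of $\bar t$ is at most $C^nR$, with $C=C(\kappa)$.

Put $H:=(\bar t,(Z_i,W_i)_{i<n})$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $H$, and define
$$\Delta^2:=2+(\theta-\theta')^\top\Gamma(\theta-\theta').$$
The values of $t$ at $\theta$ and $\theta'$ differ by at most $\xi\le1$. Therefore,
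$$\max\{1,\|\theta-\theta'\|\}\le\sqrt\kappa\,\Delta. \tag{2}$$

**Lemma A.2 (Posterior draws are far apart).** If $K$ is sufficiently large, then for $1\le r\le\delta R$,
$$\mathbb P(\|\theta-\theta'\|\le r)\le\sqrt R\,e^{-n}(r/R)^6 .$$
Consequently, $\mathbb E\Delta^{-5}\le C_\delta R^{-5}(1+\sqrt R\,e^{-n})$.

*Proof.* Given $\theta$ and $(Z_i)_{i<n}$, the density of $(\bar t,(W_i)_{i<n})$ is
$$p_\theta(l,w)=\mathbf 1\{\bar t(\theta)=l\}\prod_{i<n}\phi_1(w_i-Z_i^\top\theta).$$
Let $\bar p:=\int p_\vartheta\,d\nu(\vartheta)$ and $p_r:=\int_{\mathbb B(\theta,r)}p_\vartheta\,d\nu(\vartheta)$. With $V:=2\kappa R^2+1$, introduce the reference density $q(l,w):=M^{-1}\prod_{i<n}\phi_V(w_i)$. Evaluate these functions at the data. Since $p_r\le\bar p$ and $\mathbb E[q/\bar p]\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb P(\|\theta-\theta'\|\le r)=\mathbb E\frac{p_r}{\bar p}\le\mathbb E\sqrt{\frac{p_r}{\bar p}}\le\left(\mathbb E\frac{p_r}q\right)^{1/2}.$$
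By independence of the rows,
$$\mathbb E\frac{p_r}q=M\iint\mathbf 1\{\bar t(\theta)=\bar t(\theta'),\ \|\theta-\theta'\|\le r\}\,I(\theta,\theta')^{n-1}\,d\nu(\theta)\,d\nu(\theta'),$$
where
$$I(\theta,\theta'):=\mathbb E_Z\int\frac{\phi_1(w-Z^\top\theta)\,\phi_1(w-Z^\top\theta')}{\phi_V(w)}\,dw .$$

The numerator equals $\phi_2(Z^\top(\theta-\theta'))\,\phi_{1/2}(w-Z^\top(\theta+\theta')/2)$. The first factor has expectation $\phi_1(0)/\Delta$. Reweighting by this factor leaves $Z$ centered Gaussian and decreases its covariance. Under the reweighted law, $w$ is therefore centered Gaussian with variance at most $\kappa R^2+1/2=V/2$. Hence $1/\phi_V(w)$ has mean at most $\sqrt{2V}/\phi_1(0)$, and (2) yields
$$I(\theta,\theta')\le\frac{\sqrt{2V}}{\Delta}\le\frac{CR}{\max\{1,\|\theta-\theta'\|\}}.$$

Split the double integral according to $\max\{1,\|\theta-\theta'\|\}\in(r_j/2,r_j]$, over those $j\geq0$ with $r_j:=2^{-j}r\ge1$. By (1),
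$$\mathbb E\frac{p_r}q\le M\sum_j\left(\frac{2CR}{r_j}\right)^n\left(\frac{r_j}{KR}\right)^{n+12}\le2M\left(\frac{2C}K\right)^n\left(\frac rR\right)^{12}.$$
Since $M\le C^nR$, a large $K$ gives the first claim. For the second, use (2) and the same splitting with $r=\delta R$:
$$\mathbb E\Delta^{-5}\le C(\delta R)^{-5}+C\sum_jr_j^{-5}\sqrt R\,e^{-n}(r_j/R)^6\le C_\delta R^{-5}(1+\sqrt R\,e^{-n}).$$
The sum is empty if $\delta R<1$. ∎

**Lemma A.3 (Fisher information).** Let $J$ be the expected Fisher information of the conditional law of $\mathbf W$ given $(\mathbf Z,\bar t)$. Then $J\le C_\delta\,n/\min\{R^2,n\}$.

*Proof.* Let $f$ be the conditional density of $W_n$ given $(H,Z_n)$. The $n$th coordinate of the score is $f'(W_n)/f(W_n)$. By exchangeability, $J=n\,\mathbb E\int f'^2/f$.

Put $\psi(w):=R^2+w^2$ and $g:=\psi f$. Since $|\psi'/\psi|\le1/R$,
$$\int\frac{f'^2}f\le2\int\frac{g'^2}{g\psi}+\frac2{R^2}.$$
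Integration by parts gives $\int g'^4/g^2=3\int g'^2g''/g$. The boundary terms vanish because $f$ is a Gaussian mixture with bounded means. Hence $\|g'^2/g\|_{L^2}\le3\|g''\|_{L^2}$. Using also $\|1/\psi\|_{L^2}\le CR^{-3/2}$, we obtain
$$\int\frac{f'^2}f\le CR^{-3/2}\|g''\|_{L^2}+2R^{-2}. \tag{3}$$

Let $W_n':=Z_n^\top\theta'+\varepsilon'$, with a new standard Gaussian $\varepsilon'$. The Fourier transform of $g$ satisfies
$$\mathbb E|\widehat g(z)|^2=\mathbb E\left[\psi(W_n)\psi(W_n')e^{iz(W_n-W_n')}\right].$$
The row $Z_n$ is independent of $(\theta,\theta')$. Given $(\theta,\theta')$, the pair $(W_n,W_n')$ is therefore centered Gaussian with variances at most $CR^2$, and $G_0:=(W_n-W_n')/\Delta$ is standard Gaussian. The conditional mean of $\psi(W_n)\psi(W_n')$ given also $G_0$ is a polynomial in $G_0$ of degree at most four, with coefficients bounded by $CR^4$. Thus,
$$\mathbb E|\widehat g(z)|^2\le CR^4\,\mathbb E\left[(1+z^2\Delta^2)^2e^{-z^2\Delta^2/2}\right].$$
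Multiplying by $z^4$ and integrating gives $\mathbb E\|g''\|_{L^2}^2\le CR^4\,\mathbb E\Delta^{-5}$, by Plancherel's identity. Now (3) and Lemma A.2 give
$$J/n\le C_\delta R^{-2}(1+R^{1/4}e^{-n/2})\le C_\delta(R^{-2}+n^{-1}).\qquad∎$$

*Proof of Proposition A.1.* Rescale the vectors in (F2) to obtain a set $\mathcal U$ with $u^\top\Sigma u=1$ for all $u\in\mathcal U$. Their pairwise distances remain at least some $c_1>0$. Let $0<\mu\le\kappa^{-1/2}$, so that $\mu u\in\mathcal B_s$.

Let $G\sim\mathcal N(0,I_n)$ be independent of everything else. Define two laws of $(\mathbf X,\mathbf D,\mathbf Y)$ by
$$P_u:\ \mathbf Y=\mathbf W+t\mathbf a+\mu\mathbf{Da},\qquad Q:\ \mathbf Y=\mathbf W+t\mathbf a+\mu\mathbf DG .$$
The first is our model with $\theta\sim\nu$ and $\beta=\mu u$. The second does not depend on $u$, because $\mathbf W+t\mathbf a=\mathbf X\theta+\boldsymbol\varepsilon$.

Define $\bar P_u$ and $\bar Q_u$ by replacing $t$ with $\bar t$. This shifts the Gaussian noise by a vector of norm at most $\xi\|\mathbf a\|$. Each law therefore changes by at most $\xi\sqrt n=e^{-n}/20$ in total variation.

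Revealing $\bar t$ can only increase Kullback–Leibler divergence, and it allows us to subtract $\bar t\mathbf a$ from $\mathbf Y$. By randomization, $\mathbf a$, $\mathbf D$, and $(\mathbf Z,\bar t,\mathbf W)$ are independent. The resulting divergence is thus the conditional mutual information between $\mathbf a$ and $\mathbf W+\mu\mathbf{Da}$. It follows that
$$\begin{aligned}
\mathrm{KL}(\bar P_u\|\bar Q_u)&\le\mathsf h(\mathbf W+\mu\mathbf DG\mid\mathbf Z,\bar t,\mathbf D)-\mathsf h(\mathbf W\mid\mathbf Z,\bar t)\\
&\le\mathsf h(\mathbf W+\mu G\mid\mathbf Z,\bar t)-\mathsf h(\mathbf W\mid\mathbf Z,\bar t)\le\mu^2J/2 .
\end{aligned}\tag{4}$$
The second inequality adds independent noise to the control coordinates, and the third is (F3).

For any estimator, the events $E_u:=\{\|\widehat\beta-\mu u\|<c_1\mu/2\}$ are disjoint. Choose $u$ with $Q(E_u)\le1/|\mathcal U|$. Then
$$\bar Q_u(E_u)\le q_0:=|\mathcal U|^{-1}+e^{-n}/20\le0.55,\qquad\log(1/q_0)\ge c\min\{L,n\}.$$
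If $\bar P_u(E_u)\ge0.9$, data processing gives
$$\mathrm{KL}(\bar P_u\|\bar Q_u)\ge0.9\log(1/q_0)-0.33\ge0.3\log(1/q_0).$$
Take $\mu^2=c_\delta\min\{1,R^2L/n\}$. By (4) and Lemma A.3, the divergence is at most $C_\delta c_\delta\min\{L,n\}$. For small $c_\delta$, this contradicts the last display. Hence $P_u(E_u)\le0.95$, and the risk is at least $c_1^2\mu^2/80$. ∎

*Proof of Theorem 6.1(b).* Suppose $n\ge24/\eta$, and take $\delta:=\min\{1/2,K^{-4/\eta}\}$. Every $((1+\eta)n,R)$-spread measure satisfies (1), because for $r\le\delta R$,
$$(r/R)^{(1+\eta)n}\le\delta^{\eta n/2}(r/R)^{n+12}\le K^{-2n}(r/R)^{n+12}.$$
Apply Proposition A.1 and take the supremum over $R$. For $n<24/\eta$, apply the proposition to a point mass with $R=1$, for which (1) is empty. This gives a constant lower bound. ∎

**Remark A.4 (Baseline error).** Suppose (1) holds, $\delta R\ge1$, and $\beta=0$. Repeat the proof of Lemma A.2 with all $n$ observations, with $\mathbf X$ in place of $\mathbf Z$, and without $\bar t$, so that $M=1$. Two posterior draws are then within $\delta R$ of each other with probability at most $e^{-n}$. By Jensen's inequality, every estimator satisfies
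$$\mathbb P(\|\widehat\theta-\theta\|\le\delta R/2)^2\le e^{-n}.$$
Together with $\operatorname{err}_n\ge1$, this gives $\operatorname{err}_n\ge c\tau_{(1+\eta)n}$ for $n\ge C$.

## B Proof of Theorem 6.1(a)

*Proof of Lemma 4.2.* A *weighted cover* of a finite $F\subset\Theta^\circ$ is a family $w_A\ge0$, indexed by nonempty $A\subset F$, with $\sum_{A\ni z}w_A\ge1$ for all $z\in F$. Its cost is $\sum_Aw_Ar(A)^\ell$.

First suppose that $R:=r(F)>\tau_\ell$. Maximize $\lambda(F)$ over measures $\lambda$ on $F$ such that $\lambda(A)\le r(A)^\ell$ whenever $r(A)\le R/2$. Singletons are constrained, so the maximum is attained. It is less than $R^\ell$, since otherwise $\lambda/\lambda(F)$ would be $(\ell,R)$-spread. By linear programming duality, $F$ has a weighted cover of cost less than $r(F)^\ell$.

Now take a minimum-cost cover of an arbitrary finite $F$. Its weights are at most one. It gives no weight to a set with $r(A)>\tau_\ell$, because that set could be replaced by a cheaper cover of it. The sets contained in $\mathbb B(x,R)$ have total cost at most $R^\ell$, because they could all be replaced by $F\cap\mathbb B(x,R)$ with weight one.

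Finally, let $F$ increase to $\Theta^\circ$ and take a subsequence along which every weight converges. Bounded subsets of $\Theta^\circ$ are finite, so each sum in the lemma involves finitely many sets with $r(A)\le\tau_\ell$. Both inequalities therefore pass to the limit. ∎

In the rest of this appendix, $\ell=(1-\eta)n$ and $\tau=\tau_\ell$.

**Lemma B.1.** If $\tau<\infty$, then $\mathbb P(\|\widehat\theta-\theta\|>C\tau)\le Ce^{-n/2}$.

*Proof.* By (F1), the event
$$E:=\{\|\boldsymbol\varepsilon\|+\|\mathbf X\beta\|\le(2+2\sqrt\kappa B)\sqrt n\}$$
has probability at least $1-2e^{-n/2}$.

Choose $z\in\Theta^\circ$ with $\|z-\theta\|\le1$. If $A\ni z$, then $\|\theta-x_A\|\le2r(A)$. Hence
$$\|\mathbf X_1(\theta-x_A)\|\le4\sqrt\kappa\,r(A)\sqrt n$$
except with probability $e^{-n/2}$. On $E$, this inequality implies that $A$ is accepted. By Markov's inequality, it holds for at least half of the weight of the sets containing $z$, except with probability $2e^{-n/2}$. Thus $z$ qualifies with probability at least $1-4e^{-n/2}$.

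Conversely, on $E$, acceptance of any $A$ implies $\|\mathbf X_1(\theta-x_A)\|\le2K_1r(A)\sqrt n$. By (F1), this has probability at most $(Cr(A)/\|\theta-x_A\|)^{n_1}$.

For $R\ge\tau$, the sets of positive weight with $R<\|\theta-x_A\|\le2R$ lie in $\mathbb B(\theta,3R)$. By Lemma 4.2, their expected accepted weight on $E$ is at most
$$(C/R)^{n_1}\tau^{n_1-\ell}(3R)^\ell\le C^n(\tau/R)^{\eta n/2}.$$
Sum over $R=2^jC_1\tau$, $j\ge0$. For large $C_1$, the sum is at most $e^{-n}$. Outside a further event of probability $2e^{-n}$, the accepted sets with $\|\theta-x_A\|>C_1\tau$ therefore have total weight below $1/2$. Every qualifying point is then within $(C_1+1)\tau$ of $\theta$. ∎

*Proof of Theorem 6.1(a).* The loss is at most $4B^2$. We may therefore assume $\tau^2L/n\le c$ for a small $c$. In particular, $n_2:=n-n_1\ge\eta n/4$.

Condition on the first $n_1$ observations, and suppose that $\|\widehat\theta-\theta\|\le C\tau$. The variables $\zeta_i:=U_i-X_i^\top\beta$ have sub-Gaussian norm at most $C\tau$. Writing $\pi$ and $\widetilde\pi$ for their values at $X_i$, we have
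$$\mathbb E[\zeta_i\mid X_i]=(\pi-\widetilde\pi)\left\{\frac{X_i^\top(\theta-\widehat\theta)}{\widetilde\pi(1-\widetilde\pi)}+\frac{X_i^\top\beta}{\widetilde\pi}\right\}.$$
Put $\epsilon_\pi^2:=\mathbb E(\widetilde\pi(X)-\pi(X))^2$. For a unit vector $v$, the variable $\zeta_iX_i^\top v$ has sub-exponential norm at most $C\tau$. By the Cauchy–Schwarz inequality, its mean is at most $C\tau\epsilon_\pi$ in absolute value.

Let $\Xi$ be the supremum of $n_2^{-1}\sum_{i>n_1}\zeta_iX_i^\top v$ over $2s$-sparse unit vectors. Taking a $1/2$-net on each support bounds $\Xi$ by twice a maximum over $e^{CL}$ vectors. Bernstein's inequality and $L\le n$ give
$$\mathbb E\,\Xi^2\le C\tau^2(\epsilon_\pi^2+L/n).$$
The least squares inequality is
$$n_2^{-1}\sum_{i>n_1}\{X_i^\top(\widehat\beta-\beta)\}^2\le2\,\Xi\,\|\widehat\beta-\beta\|.$$
On the event in (F4), it gives $\|\widehat\beta-\beta\|\le4\kappa\,\Xi$. The exceptional events contribute at most $Ce^{-cn}\le C/n$ to the risk. ∎

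## C Proof of Theorem 6.3

### C.1 Lower Bound

Let $R:=\min\{\sqrt\Lambda/A_0,\sqrt n\}$, where $A_0\geq1$ is a large constant. If $R<1$, then $\Lambda<A_0^2$, and Proposition A.1 with a point mass and radius one suffices.

Otherwise, define $\nu$ by choosing a support $S$ of size $k$ uniformly and drawing its entries independently and uniformly from $[R/(2\sqrt k),R/\sqrt k]$. This measure is concentrated on $\mathbb B(0,R)$. We verify (1) with $\delta=1/8$.

Let $1\le r\le R/8$ and $y:=2r/R$. A ball of radius $r$ with positive mass lies in $\mathbb B(x_0,yR)$ for some $x_0$ in the support of $\nu$. If $\theta$ lies in this larger ball, then $S$ has at most $\alpha k$ indices outside the support of $x_0$, where $\alpha:=4y^2\le1/4$. The number of such $S$ is at most
$$2^k\left(\frac{ep}{\alpha k}\right)^{\alpha k}\le(2e)^kN^\alpha .$$
Given $S$, comparing the volume of a $k$-dimensional ball with that of the cube bounds the probability by $(Cy)^k$. Hence
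$$\nu(\mathbb B(x,r))\le C^ny^kN^{-(1-\alpha)}.$$
We have $N^{1/(n-k)}\ge A_0R\ge A_0/y$, and $y^{-\alpha}=y^{-4y^2}\le C$. Also, $y^{-12}\le R^{12}\le n^6\le C^n$. Therefore,
$$\nu(\mathbb B(x,r))\le C^nA_0^{-\eta n/2}y^n\le C^nA_0^{-\eta n/2}y^{n+12},$$
where $C$ increases in the last step and does not depend on $A_0$. For large $A_0$, this gives (1). Since $L\ge1$, Proposition A.1 yields
$$\mathcal R(\Theta_k)\ge c\min\{1,\Lambda L/n\}.\qquad∎$$

### C.2 Upper Bound

Since the loss is bounded, we may assume $\Lambda L/n\le c$ for a small $c$. Then $n$ is large, $s\le cn$, and $\Lambda\le n$. With $m:=n-k-1$,
$$2\le T=e^{10n/(m-2)}\Lambda^{1+3/(m-2)}\le C\Lambda .$$

**Decrease under Gaussian perturbations.** The next lemma holds for any fixed collection of subspaces.

**Lemma C.1.** Let $\Pi_1,\dots,\Pi_N$ be orthogonal projections in $\mathbb R^{n-1}$ with ranks $m_j\ge m$. Define
$$F_t(y):=\sum_jt^{-m_j/2}e^{-\|\Pi_jy\|^2/(2t)},\qquad\Psi(y):=\int_1^Te^{nt/T}F_t(y)\,dt .$$
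If $\min_j\|\Pi_jy\|^2\le4n$, then for $h>0$ and $G\sim\mathcal N(0,I_{n-1})$,
$$\mathbb P\big(\Psi(y+\sqrt hG)\ge\Psi(y)\big)\le e^{-nh/T}+e^{-n}.$$

*Proof.* Gaussian convolution gives $\mathbb EF_t(y+\sqrt hG)=F_{t+h}(y)$. Split the integral according to whether $t+h\le T$. When $t+h>T$, we have $F_{t+h}\le NT^{-m/2}$. Hence
$$\mathbb E\Psi(y+\sqrt hG)\le e^{-nh/T}\Psi(y)+Te^nNT^{-m/2}=e^{-nh/T}\Psi(y)+e^{-4n}.$$
Keeping one term of $F_t$ and integrating over $[1,2]$ gives $\Psi(y)\ge2^{-n/2}e^{-2n}\ge e^{-3n}$. Markov's inequality completes the proof. ∎

**Pairwise comparisons.** Randomization allows us to apply this lemma to a wrong CATE.

**Lemma C.2.** If $\theta\in\Theta_k$ and the true $\beta$ lies in $\mathcal G$, then every other $b\in\mathcal G$ satisfies
$$\mathbb P(b\text{ beats }\beta)\le C\exp(-cn\|b-\beta\|^2/\Lambda).$$

*Proof.* Put $u:=\beta-b$, $\sigma_u^2:=u^\top\Sigma u$, $\mathbf a:=\mathbf Xu$, and $\mathbf Z:=\mathbf X-\mathbf a(\Sigma u)^\top/\sigma_u^2$. Then $\mathbf a$, $\mathbf D$, $\mathbf Z$, and $\boldsymbol\varepsilon$ are independent.

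Let the rows of $O=O(\mathbf a)$ form an orthonormal basis of $\mathbf a^\perp$. Define $\widetilde{\mathbf Z}:=O\mathbf X=O\mathbf Z$ and $\widetilde{\boldsymbol\varepsilon}:=O\boldsymbol\varepsilon$. The matrix $(\widetilde{\mathbf Z},\widetilde{\boldsymbol\varepsilon})$ has i.i.d. centered Gaussian rows and is independent of $(\mathbf a,\mathbf D)$.

We have $\Psi_u(y)=\Psi(Oy)$, where $\Psi$ is the function in Lemma C.1 for the orthogonal complements of the column spaces of $\widetilde{\mathbf Z}_S$. Thus $b$ beats $\beta$ exactly when
$$\Psi(y_0+v)\ge\Psi(y_0),\qquad y_0:=\widetilde{\mathbf Z}\theta+\widetilde{\boldsymbol\varepsilon},\quad v:=O\mathbf{Da}. \tag{5}$$

For fixed $v$, consider the probability that (5) holds and $\|\widetilde{\boldsymbol\varepsilon}\|^2\le4n$. The law of $(\widetilde{\mathbf Z},\widetilde{\boldsymbol\varepsilon})$ is invariant under left rotations, so this probability is a function $g(\|v\|)$. When $\|\widetilde{\boldsymbol\varepsilon}\|^2\le4n$, a set $S$ containing the support of $\theta$ shows that $y_0$ satisfies the hypothesis of Lemma C.1. Therefore,
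$$\mathbb Eg(\sqrt h\,\chi_{n-1})\le e^{-nh/T}+e^{-n}.$$
The density of $\chi_n$ relative to that of $\chi_{n-1}$ is $x/\mathbb E\chi_{n-1}$, which has second moment at most two. Since $g^2\le g$,
$$\mathbb Eg(\sqrt h\,\chi_n)\le\sqrt2\,(e^{-nh/T}+e^{-n})^{1/2}. \tag{6}$$

Now let $q:=\|\mathbf{Da}\|^2/\|\mathbf a\|^2$. Then $\|v\|^2=q(1-q)\|\mathbf a\|^2$, and $q$ is independent of $\|\mathbf a\|\sim\sigma_u\chi_n$. By Bernstein's inequality, $q\in[\varphi/2,1-\varphi/2]$ except with probability $Ce^{-cn}$. Apply (6) given $q$, with $h=q(1-q)\sigma_u^2$, and apply (F1) to $\widetilde{\boldsymbol\varepsilon}$. This gives
$$\mathbb P(b\text{ beats }\beta)\le Ce^{-cn\|u\|^2/T}+Ce^{-cn}.$$
The claim follows from $T\le C\Lambda$, $\Lambda\ge1$, and $\|u\|\le2B$. ∎

**Risk on the grid.** Suppose $\beta\in\mathcal G$. Since $\Psi_u=\Psi_{-u}$, at least one of any two distinct grid points beats the other. Hence
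$$\|\widehat\beta_{\rm HK}-\beta\|\le\max\{\varrho(\widehat\beta_{\rm HK}),\varrho(\beta)\}=\varrho(\beta).$$
The function $x\log(ep/x)$ increases on $(0,p]$, and $k,s\le\min\{n,p\}$. Thus $k\log(ep/k)\le n\log(ep/s)$, which gives $s\log\Lambda\le2L/\eta$. Summing over supports and then over coordinates,
$$\sum_{b\in\mathcal G}e^{-cn\|b-\beta\|^2/(2\Lambda)}\le\binom ps\Big(\sum_{j\in\mathbb Z}e^{-cj^2/(2\Lambda)}\Big)^s\le\binom ps(C\sqrt\Lambda)^s\le e^{CL}.$$
Lemma C.2 and a union bound now give, for every $r>0$,
$$\mathbb P(\|\widehat\beta_{\rm HK}-\beta\|>r)\le\exp(CL-cnr^2/\Lambda). \tag{7}$$

**Risk off the grid.** For general $\beta\in\mathcal B_s$, round each coordinate toward zero to obtain $\bar\beta\in\mathcal G$ with $\|\beta-\bar\beta\|^2\le s/n$. The likelihood ratio of $(\theta,\beta)$ relative to $(\theta,\bar\beta)$ has second moment
$$\mathbb E\exp\big(\|\mathbf{DX}(\beta-\bar\beta)\|^2\big)\le(1-2\kappa s/n)^{-n/2}\le e^{2\kappa s}.$$
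By the Cauchy–Schwarz inequality and $s\le L$, the tail bound (7) holds for $\|\widehat\beta_{\rm HK}-\bar\beta\|$ under $(\theta,\beta)$, with different constants. Integrating it yields
$$\mathbb E\|\widehat\beta_{\rm HK}-\beta\|^2\le C\Lambda L/n+2s/n\le C'\Lambda L/n .\qquad∎$$
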